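# Age of Information: When Should Redundant Sensors Share a Sampling Budget Equally?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ independent sensors that monitor the same process over statistically identical blocking channels, modeled as parallel M/G/1/1 queues. We ask whether a given total sampling rate should be divided evenly among them. For any service distribution with finite zero-wait average age of information (AoI), we prove that the even split is optimal whenever its average AoI is at least the zero-wait value. Consequently, the sign of one integral decides whether the even split is optimal at every budget. Exponential service lies exactly on the boundary. The largest squared coefficient of variation that guarantees optimality at every budget is $(1+o(1))/\sqrt n$. Finally, for each fixed $n$, we determine up to constant factors the worst-case loss of the best common rate against unequal rates. For two sensors it grows as the sixth root of the normalized second moment of the service time.

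**Index Terms:** Age of information, redundant sensors, rate allocation, Newton's inequalities.

## I. Introduction

The age of information (AoI) at a monitor is the time elapsed since its freshest update was generated [1]. One way to reduce it is to let several sensors observe the same process and report over separate channels. If the total sampling rate is limited, it must then be divided among the sensors.

For one sensor the effect of the rate is well understood. The M/M/1/1 queue was analyzed in [2]. For the blocking M/G/1/1 queue, the authors of [3] showed that unlimited sampling, which is the zero-wait (ZW) policy, is best exactly when the squared coefficient of variation of the service time is at most one. The benefit of deliberate waiting was studied in [4], and single-queue AoI distributions in [5].

Redundant sensors have been considered more recently. Yang et al. [6] computed the average AoI of two M/M/1/1 sensors by means of stochastic hybrid systems. They compared it numerically with that of one sensor of rate $\lambda$ by giving each of the two sensors rate $\lambda/2$. Two ZW sensors with exponential or deterministic service were treated in [7], and any number of exponential ZW sensors in [8]. Tail bounds for independent parallel channels appear in [9]. The closest allocation results we know are [10, Theorem 6], which optimizes the split between two preemptive exponential servers, and [11], which studies routing to parallel servers through a gamma approximation. These do not cover blocking channels with general service.

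This paper asks whether the even split used in [6] is the best one, and how far the answer depends on exponential service. Symmetry does not settle the matter, because the average AoI need not be convex in the rates. For $n\ge2$ independent channels with a common service distribution, we obtain three results.

- Provided the ZW average AoI is finite, we give a necessary and sufficient condition for the even split to be optimal at every budget (Theorem 1). It holds in the equal-service-rate model of [6], but fails for every proper mixture of two exponential distributions.
- The variance threshold of [3], equal to one for a single sensor, shrinks to $(1+o(1))/\sqrt n$ (Theorem 2).
- Unequal rates can outperform every common rate by an unbounded factor. For each fixed $n$, we find the exact order of this factor in terms of the second moment (Theorem 3).

Section II gives the model, Section III the analysis, and Section IV some examples. Section V concludes.

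## II. System Model

There are $n\ge2$ sensors and one monitor. Sensor $i$ generates updates according to a Poisson process of rate $\lambda_i\ge0$. An update enters the sensor's channel if that channel is idle and is dropped otherwise. Service is not preempted. The Poisson processes and all service times are independent.

All service times have distribution function $G$ on $[0,\infty)$, and $\bar G=1-G$. The mean service time is finite and positive, and we take it as the unit of time. The variance $\sigma^2$ is then the squared coefficient of variation.

The monitor keeps the freshest update it has received. We denote its stationary mean age by $\overline\Delta(\lambda_1,\dots,\lambda_n)$. For a budget $\lambda>0$, let
$$\overline\Delta_{\rm eq}(\lambda)=\overline\Delta(\lambda/n,\dots,\lambda/n).$$
The even split is *optimal at budget $\lambda$* if it minimizes $\overline\Delta$ subject to $\sum_i\lambda_i\le\lambda$.

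Throughout, $S,S',R$ are independent. The variables $S$ and $S'$ have distribution $G$, and $R$ is the stationary residual service time:
$$P(R>t)=\eta(t):=\mathbb E(S-t)^+ .$$
We write $x\wedge y=\min(x,y)$.

## III. Average AoI Under a Shared Sampling Budget

We first express the average AoI as an integral. We then derive the optimality criterion, relate it to the variance, and bound the loss when it fails.

### A. Distribution of the AoI

For $t,\nu\ge0$, define
$$u(t)=P(S+R>t),\qquad v(t)=P(S+S'>t),\qquad v_\nu(t)=\mathbb E\,e^{-\nu(t-S-S')^+}.$$
For $\nu>0$, $v_\nu$ is the survival function of $S+S'+I$, where $I$ is an independent exponential variable of rate $\nu$. The next lemma restates known facts (see [5], [9]) in a convenient form.

**Lemma 1.** *The stationary AoI exceeds $t$ with probability $\prod_i u_{\lambda_i}(t)$, where*
$$u_\nu=\frac{\nu u+v_\nu}{1+\nu}.\tag{1}$$
*Hence $\overline\Delta=\int_0^\infty\prod_i u_{\lambda_i}(t)\,dt$.*

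*Proof:* The age at the monitor is the minimum of $n$ independent single-sensor ages. The deliveries of a sensor of rate $\nu>0$ form a renewal process with gaps distributed as $S'+I$.

The age of that sensor is the last completed service time plus the time since the last delivery. These belong to different cycles and are independent. The second has survival function
$$\frac{\mathbb E(S'+I-t)^+}{1+1/\nu}=\frac{\nu\eta(t)+P(S'+I>t)}{1+\nu},\tag{2}$$
as is seen by conditioning on $S'$. Adding $S$ gives (1). For $\nu=0$ the sensor never delivers, and $u_0=1$. ∎

The ZW average AoI is
$$\overline\Delta_{\rm ZW}=\int_0^\infty u^n\,dt .$$
It is finite whenever $\sigma^2<\infty$. If it is finite, we may let any of the rates tend to infinity under the integral in Lemma 1. Indeed, $u_\nu\to u$ pointwise, $u_\nu\le u+v_1$ for $\nu\ge1$, and $(u+v_1)^n$ is integrable.

### B. Optimality of the Even Split

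Define
$$C_n=\int_0^\infty u^{n-1}(v-u)\,dt.\tag{3}$$

**Theorem 1.** *Suppose that $\overline\Delta_{\rm ZW}<\infty$.*

*(a) If $\overline\Delta_{\rm eq}(\lambda)\ge\overline\Delta_{\rm ZW}$, then the even split is optimal at budget $\lambda$.*

*(b) The following are equivalent:*

1. *The even split is optimal at every budget.*
2. *No choice of rates gives an average AoI below $\overline\Delta_{\rm ZW}$.*
3. *$C_n\ge0$.*

*If $C_n<0$, then at every sufficiently large budget the even split is strictly worse than some allocation with exactly the same total rate.*

*Proof:* (a) Put $\ell=\lambda/n$ and take rates with $\sum_i\lambda_i\le\lambda$. For $B\subseteq\{1,\dots,n\}$, write $\lambda^B=\prod_{i\in B}\lambda_i$, and let $e_j=\sum_{|B|=j}\lambda^B$.

Newton's inequalities [12, Theorem 51] state that the sequence $e_j/\binom nj$ is log-concave. For positive rates, its consecutive ratios are therefore at most the first one, $e_1/n\le\ell$. By continuity, for all nonnegative rates,
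$$(j+1)e_{j+1}\le(n-j)\,\ell\,e_j,\qquad 0\le j<n.\tag{4}$$
We use (4) twice.

First, expand the product in Lemma 1. Since $\prod_i(1+\lambda_i)=\sum_je_j$,
$$\overline\Delta\sum_{j=0}^ne_j=\sum_B\lambda^B\int_0^\infty u^{|B|}\prod_{i\notin B}v_{\lambda_i}\,dt.\tag{5}$$
Fix $j<n$ with $e_j>0$. Draw a set $B$ of size $j$ with probability $\lambda^B/e_j$, and then draw $K$ uniformly from its complement. By (4),
$$\mathbb E\lambda_K=\frac{(j+1)e_{j+1}}{(n-j)e_j}\le\ell .$$
For each $t$, the function $\nu\mapsto v_\nu(t)$ is a Laplace transform, so its logarithm is convex and nonincreasing. Two applications of Jensen's inequality give
$$\mathbb E\prod_{i\notin B}v_{\lambda_i}\ \ge\ \exp\big((n-j)\,\mathbb E\log v_{\lambda_K}\big)\ \ge\ v_\ell^{\,n-j}.$$
Substituting in (5) yields
$$\overline\Delta\sum_{j=0}^ne_j\ge\sum_{j=0}^ne_jb_j,\qquad b_j=\int_0^\infty u^jv_\ell^{\,n-j}\,dt.\tag{6}$$

Second, let $A=\overline\Delta_{\rm eq}(\lambda)$ and $w_j=\binom nj\ell^j$. Equation (5) for the even split says that
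$$\sum_jw_j(b_j-A)=0.\tag{7}$$
The numbers $b_j$ are finite. They form a convex sequence, by the arithmetic–geometric mean inequality under the integral. By hypothesis, $b_n=\overline\Delta_{\rm ZW}\le A$. Hence there is an index $k$ such that $b_j>A$ for $j<k$ and $b_j\le A$ for $j\ge k$.

By (4), the ratios $r_j=e_j/w_j$ are nonincreasing. Using (7),
$$\sum_je_j(b_j-A)=\sum_j(r_j-r_k)\,w_j\,(b_j-A)\ge0,$$
because every term on the right is nonnegative. Together with (6), this gives $\overline\Delta\ge A$.

(b) Suppose that $C_n\ge0$. We have $u_\ell-u\ge(v-u)/(1+\ell)$, so convexity of $x^n$ gives
$$\overline\Delta_{\rm eq}(n\ell)\ge\overline\Delta_{\rm ZW}+\frac{nC_n}{1+\ell}\ge\overline\Delta_{\rm ZW}\qquad\text{for all }\ell>0.$$
Statements 1 and 2 now follow from (a).

Suppose that $C_n<0$, and fix $\nu>\max(1,1/|C_n|)$. Give rate $\nu$ to sensor 1 and divide $\lambda-\nu$ evenly among the others. Since $v_\nu\ge v$ and $\int(v_\nu-v)\,dt=1/\nu$, the average AoI tends, as $\lambda\to\infty$, to
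$$\int_0^\infty u^{n-1}u_\nu\,dt\le\overline\Delta_{\rm ZW}+\frac{C_n+1/\nu}{1+\nu}<\overline\Delta_{\rm ZW}.$$
On the other hand, $\overline\Delta_{\rm eq}(\lambda)\to\overline\Delta_{\rm ZW}$. This proves the last assertion and shows that statements 1 and 2 both fail. ∎

The criterion also has a probabilistic form. Let $M$ be independent of $S,S',R$, with survival function $u^{n-1}$. Thus $M$ is the age supplied by $n-1$ ZW sensors. Put
$$h(y)=\mathbb E(R\wedge y)-\mathbb E(S\wedge y),\qquad H(t)=\int_0^t(u-v)\,dx.$$
The identity $(S+x)\wedge t=(S\wedge t)+\big(x\wedge(t-S)^+\big)$ gives
$$H(t)=\mathbb E\,h\big((t-S)^+\big),\qquad C_n=-\mathbb EH(M).\tag{8}$$

**Corollary 1.** *For every $n\ge2$, the following hold.*

*(a) If $\overline\Delta_{\rm ZW}<\infty$, the even split is optimal at all budgets $\lambda\le1/\overline\Delta_{\rm ZW}$.*

*(b) If $\eta(t)\le e^{-t}$ for all $t$, the even split is optimal at every budget. This includes exponential, deterministic, uniform and Erlang service.*

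*(c) If $G$ is a proper mixture of two distinct exponential distributions, the even split is suboptimal at all sufficiently large budgets.*

*Proof:* The AoI is at least the time since any sensor last generated an update. Thus $\overline\Delta_{\rm eq}(\lambda)\ge1/\lambda$, which gives (a).

Next, $h(y)=\int_0^y\eta\,dt-1+\eta(y)$, and this vanishes identically when $\eta(t)=e^{-t}$. In (b) we therefore have $h\le0$, so $C_n\ge0$.

In (c), $\eta$ is a mixture of two exponential functions with $\eta'(0)=-1$. Jensen's inequality gives $\eta(t)>e^{-t}$ for $t>0$, so $h>0$ on $(0,\infty)$. Since $P(M>S)>0$, (8) gives $C_n<0$. ∎

In particular, the split used in [6] is optimal. Its service distribution has $C_n=0$, however, so arbitrarily small perturbations can destroy optimality at large budgets.

### C. The Variance Threshold

Let $s_n$ be the supremum of the numbers $s$ such that the even split is optimal at every budget for every service distribution with $\sigma^2\le s$. By Theorem 1(b), $s_n$ is also the variance threshold for ZW to be best among all Poisson rates. The latter threshold equals one for a single sensor [3].

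**Theorem 2.** *For every $n\ge2$,*
$$\frac1n\le s_n\le\frac1{\sqrt{n+1}-1}.$$
*Moreover, $s_2\le1/\sqrt2$ and $\lim_{n\to\infty}\sqrt n\,s_n=1$.*

*Proof:* **Upper bounds.** Let $S=0$ with probability $p$ and $S=1/q$ with probability $q=1-p$. Then $\sigma^2=p/q$. On $[0,1/q)$ we have $u=1-pqt$ and $v=1-p^2$. On $[1/q,2/q)$ we have $u=q(2-qt)$ and $v=q^2$. Both functions vanish afterwards. Integrating (3),
$$n(n+1)\,pq\,C_n=1-(n+1)p^2-q^n(q+np).$$
This is negative at $p=1/\sqrt{n+1}$, which gives the general upper bound. For $n=2$ the right side equals $p(1-2p-p^2)$. It is negative exactly when $\sigma^2>1/\sqrt2$.

**The bound $s_n\ge1/n$.** The density of $S+R$ is
$$-u'(t)=P(S\le t<S+S')=v(t)-\bar G(t).\tag{9}$$
Hence $C_n=1/n-\int_0^\infty u^{n-1}(u-\bar G)\,dt$.

Let $\Pi(y)=\int_y^\infty\eta\,dt=\frac12\mathbb E[((S-y)^+)^2]$. The Cauchy–Schwarz inequality gives $\eta^2\le2\Pi\bar G$. Thus $(\Pi/\eta^2)'=(2\Pi\bar G-\eta^2)/\eta^3\ge0$ almost everywhere on $\{\eta>0\}$, and so $\Pi\ge\Pi(0)\eta^2$. Since $u(t)=\mathbb E\eta((t-S)^+)$, Jensen's inequality gives
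$$\int_t^\infty(u-\bar G)\,dx=\mathbb E\,\Pi\big((t-S)^+\big)\ge\Pi(0)\,u(t)^2 .$$
The variable $u(M)$ is distributed as the maximum of $n-1$ independent uniform variables, so $\mathbb E\,u(M)^2=(n-1)/(n+1)$. Therefore
$$\int_0^\infty u^{n-1}(u-\bar G)\,dt=\mathbb E\int_0^M(u-\bar G)\,dt\le\frac{2\Pi(0)}{n+1}=\frac{1+\sigma^2}{n+1}.$$
It follows that $C_n\ge0$ when $\sigma^2\le1/n$.

**The limit.** Fix $\tau\in(0,1/2)$ and suppose that $\sigma^2\le s:=(1-\tau)^3/\sqrt n$. We show that $C_n\ge0$ for all $n$ beyond a bound depending only on $\tau$. Letting $\tau\to0$ then completes the proof.

Write $F=1-u$, $m_1(t)=\mathbb E(t-S)^+$ and $m_2(t)=\mathbb E(t-S-S')^+$. By (9),
$$F=m_1-m_2,\qquad 0\le F'\le G,\qquad H(t)=m_2(t)-\int_0^tF\,dx.\tag{10}$$
The ratio $m_1(t)/t$ is nondecreasing and at most $G(t)$. Also, $t(t-S-S')^+\le(t-S)^+(t-S')^+$. Consequently, whenever $G(t)\le\gamma$ with $0<\gamma<1$,
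$$m_2(t)\le\frac{m_1(t)^2}{t},\qquad m_1(t)\le\frac{F(t)}{1-\gamma},\qquad\int_0^tF\,dx\ge\frac{F(t)^2}{2\gamma}.\tag{11}$$

*Step 1: $H(t)\le0$ for all $t\ge\tau$ when $n$ is large.* For $\tau\le t\le3/4$, Chebyshev's inequality gives $G(t)\le16s$. By (10) and (11),
$$H(t)\le F(t)^2\left[\frac1{\tau(1-16s)^2}-\frac1{32s}\right]\le0$$
once $s$ is small.

For $t\ge3/4$, put $g=G(1/2)\le4s$. On $[0,1/4]$ we have $h'(y)=\eta(y)-\bar G(y)\le g-(1-g)y$. Hence $h\le g^2$ there, provided $g\le1/2$.

To bound $h(y)$ for $y\ge1/4$, put $z=y\wedge1$. The function $\eta(x)-(1-x)^+$ is nonnegative and has integral $\sigma^2/2$. Thus $\mathbb E(R\wedge y)\le z-z^2/2+s/2$. Also, $\mathbb E(S\wedge y)\ge z-\mathbb E|S-1|\ge z-\sqrt s$. For small $s$, therefore,
$$h(y)\le-\tfrac1{32}+\tfrac s2+\sqrt s\le-\tfrac1{64}.$$
The event $t-S\ge1/4$ has probability at least $g$. By (8), $H(t)\le g^2-g/64\le0$ for small $s$.

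*Step 2: the contribution of $[0,\tau]$.* Put
$$\gamma=\frac{1-\tau}{\sqrt n},\qquad \beta=\frac1{\tau(1-\gamma)^2},\qquad x_0=F(\tau).$$
Chebyshev's inequality gives $G(\tau)\le\gamma$, so $x_0\le\gamma\tau$. For $t\le\tau$, (11) and the monotonicity of $m_1(t)/t$ give
$$m_2(t)\le\frac{m_1(\tau)}\tau\,m_1(t)\le\beta x_0F(t).$$
The variable $F(M)$ has density $(n-1)(1-x)^{n-2}$. By (10), (11) and Step 1,
$$\mathbb EH(M)\le(n-1)\int_0^{x_0}x\Big(\beta x_0-\frac x{2\gamma}\Big)(1-x)^{n-2}\,dx.\tag{12}$$

Let $\mu(x_0)$ be the mean of the density on $[0,1]$ proportional to $y(1-x_0y)^{n-2}$. The right side of (12) is nonpositive if $\mu(x_0)\ge2\gamma\beta$.

Increasing $x_0$ multiplies this density by a nonincreasing function of $y$. Hence $\mu(x_0)\ge\mu(\gamma\tau)$. Now $\gamma\tau\,\mu(\gamma\tau)$ is the mean of a Beta$(2,n-1)$ variable conditioned to be at most $\gamma\tau$. Since $n\gamma\tau\to\infty$, this mean is $(2+o(1))/n$. Thus
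$$\frac{\mu(\gamma\tau)}{2\gamma\beta}=\frac{1+o(1)}{n\gamma^2}=\frac{1+o(1)}{(1-\tau)^2}>1$$
for large $n$. By (8), $C_n\ge0$. ∎

### D. The Loss of a Common Rate

When $C_n<0$, one could keep the rates equal and leave part of the budget unused. The next result shows how much this can still lose. Define
$$\overline\Delta_{\rm com}(\lambda)=\inf_{0<\nu\le\lambda/n}\overline\Delta(\nu,\dots,\nu),\qquad\overline\Delta_{\rm opt}(\lambda)=\inf_{\sum_i\lambda_i\le\lambda}\overline\Delta(\lambda_1,\dots,\lambda_n).$$
Let $\Gamma_n(\kappa)$ be the supremum of $\overline\Delta_{\rm com}/\overline\Delta_{\rm opt}$ over all budgets and all unit-mean service distributions with $\mathbb ES^2\le\kappa$.

**Theorem 3.** *For each $n\ge2$ there are positive constants $c_n,c_n'$ such that, for all $\kappa\ge2$,*
$$c_n\kappa^{\alpha_n}\le\Gamma_n(\kappa)\le c_n'\kappa^{\alpha_n},\qquad\alpha_n=\frac{2^n-n-1}{(n+1)(2^n-2)}.$$
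*In particular, $\alpha_2=\alpha_3=1/6$.*

*Proof:* The symbols $\lesssim$ and $\gtrsim$ hide factors depending only on $n$. Put
$$a=2^n-n-1,\qquad N=\int_0^\infty\eta^n\,dt.$$

**Single-sensor bounds.** For a rate $\nu$, let $d=1+1/\nu$, with $d=\infty$ if $\nu=0$. From the left side of (2) and Jensen's inequality,
$$u_\nu(t)\ge\max\{\eta(t)/d,\ 1-t/d\}.\tag{13}$$
For an upper bound, use $u_\nu\le u/d+v_\nu$ together with
$$u(t)\le\bar G(t/2)+\eta(t/2),\qquad v_\nu(t)\le2\bar G(t/3)+e^{-\nu t/3}.$$
If $t\ge6d$, then $\bar G(t/3)\le6\eta(t/6)/t\le\eta(t/6)/d$. Hence $u_\nu(t)\le4\eta(t/6)/d+e^{-t/(3d)}$ for such $t$. Integrating the $n$th powers of these bounds gives
$$d+N/d^n\lesssim\overline\Delta(\nu,\dots,\nu)\lesssim d+N/d^n.\tag{14}$$

**Upper bound on $\Gamma_n$.** Consider any feasible allocation, with average AoI $A$. Order the sensors so that $d_1\le\dots\le d_n$, where $d_i=1+1/\lambda_i$. By (13),
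$$A\ge\frac{d_1}{n+1}\ge\frac{1+1/\lambda}{n+1}.$$
Choosing $d=\max\{1+n/\lambda,\,N^{1/(n+1)}\}$ in (14) gives $\overline\Delta_{\rm com}\lesssim A+N^{1/(n+1)}$. It remains to prove that
$$N^{1/(n+1)}\lesssim\kappa^{\alpha_n}A.\tag{15}$$

Let $\varepsilon=(N/\kappa)^{1/(n-1)}$ and $L=\sup\{t:\eta(t)>\varepsilon\}$. Since $\int\eta\,dt\le\kappa/2$, we have $\varepsilon<1$, and the set $\{\eta\le\varepsilon\}$ contributes at most $N/2$ to $N$. Therefore
$$\int_0^L\eta^n\,dt\ge N/2.\tag{16}$$
If $L\le1$, then $N\le2$ and (15) holds.

Otherwise, put $D_i=d_i\wedge2L$. By (13), $u_{\lambda_i}\ge1/2$ on $[0,D_i/2]$. Moreover, $u_{\lambda_i}\ge\eta/D_i$ on $[0,L]$. This is immediate if $D_i=d_i$, and follows from $u_{\lambda_i}\ge1/2\ge\eta/(2L)$ if $D_i=2L$. Integrating over $[0,D_{j+1}/2]$ gives
$$A\ge2^{-n-1}D_{j+1}\prod_{i\le j}\frac\varepsilon{D_i},\qquad0\le j<n.$$

Set $P_j=\prod_{i\le j}(D_i/\varepsilon)$ and $X=2^{n+1}A/\varepsilon$. The last inequality reads $P_{j+1}\le XP_j^2$, with $P_0=1$. Hence $P_n\le X^{2^n-1}$. Integrating instead over $[0,L]$ and using (16),
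$$N\le2A\,\varepsilon^nP_n\lesssim A^{2^n}\varepsilon^{-a}.$$
Raising to the power $n-1$ and substituting for $\varepsilon$ gives
$$N^{2^n-2}\lesssim\kappa^aA^{(n-1)2^n}\lesssim\kappa^aA^{(n+1)(2^n-2)}.$$
The last step uses $A\gtrsim1$ and $2^n\ge n+1$. This proves (15).

**Lower bound on $\Gamma_n$.** Now let $\varepsilon=(2/\kappa)^{1/(2^n-2)}\le1$ and $L=\varepsilon^{-(2^n-1)}$. Take
$$S=\begin{cases}1-\varepsilon+L&\text{with probability }\varepsilon/L,\\ 1-\varepsilon&\text{otherwise.}\end{cases}$$
Then $\mathbb ES=1$ and $\mathbb ES^2\le1+\varepsilon L\le\kappa$. Since $\eta\ge\varepsilon/2$ on $[0,L/2]$, we have $N\gtrsim\varepsilon^{-a}$. By (14), every common rate has average AoI $\gtrsim N^{1/(n+1)}\gtrsim\kappa^{\alpha_n}$.

Consider instead the rates
$$\lambda_i=\varepsilon^{2^{i-1}-1},\qquad i=1,\dots,n,$$
whose sum is at most $n$. By (1), the age of sensor $i$ can be represented as $S_i+R_i$ with probability $\lambda_i/(1+\lambda_i)$, and as $S_i+S_i'+I_i$ otherwise. All these variables and choices are independent.

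Call sensor $i$ *stalled* if $S_i>1$, if $S_i'>1$, or if the first alternative is chosen and $R_i>1$. This event is independent of $I_1,\dots,I_n$. Since $\eta(1)\le\varepsilon$ and $\lambda_i\ge1/L$, its probability is at most
$$2\varepsilon/L+\lambda_i\varepsilon\le3\varepsilon^{2^{i-1}}.$$
The age of sensor $i$ is always at most $2+2L+I_i$, and it is at most $2+I_i$ if the sensor is not stalled.

The first $j-1$ sensors are all stalled with probability at most $3^{j-1}\lambda_j$. All $n$ are stalled with probability at most $3^n/L$. Bound the monitor's age by that of the first sensor that is not stalled, or by that of sensor 1 if there is none. This gives
$$\overline\Delta_{\rm opt}(n)\le2+\sum_{j=1}^n3^{j-1}+\frac{3^n(2L+1)}L\lesssim1.$$
Hence $\Gamma_n(\kappa)\gtrsim\kappa^{\alpha_n}$. ∎

In this construction, each sensor is a backup for the faster ones and samples rarely so that its channel stays free. The gain from treating identical resources unequally is reminiscent of Vöcking's load-balancing scheme [13].

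## IV. Numerical Results

Table I evaluates Lemma 1 for two sensors and two service distributions. The first is exponential, as in [6]. The second equals zero with probability $1/2$ and is otherwise exponential with mean 2. For the second distribution and $\nu\ne1/2$, (1) becomes
$$u_\nu(t)=\Big(1-c+\frac{bt}2\Big)e^{-t/2}+ce^{-\nu t},$$
where
$$w=\frac{2\nu-2}{2\nu-1},\qquad c=\frac{w^2}{4(1+\nu)},\qquad b=\frac12-\frac w{4(1+\nu)}.$$
All entries are thus elementary integrals.

**Table I. Average AoI of two sensors.**

| $(\lambda_1,\lambda_2)$ | Exponential ($\sigma^2=1$, $C_2=0$) | Mixture ($\sigma^2=3$, $C_2=-1/2$) |
|---|---|---|
| $(2,0)$ | 2.167 | 2.833 |
| $(1,1)$ | 1.609 | 1.625 |
| $(3,3)$ | 1.322 | 1.479 |
| $(3,17)$ | 1.287 | 1.525 |
| $(10,10)$ | 1.259 | 1.547 |
| ZW | 1.250 | 1.625 |

The equal-rate exponential entries agree with [6, Corollary 2]. For the mixture, $u_1=u$, so Theorem 1(a) certifies that $(1,1)$ is optimal at budget 2 even though $C_2<0$. At budget 20, the allocation $(3,17)$ beats the even split for the mixture and loses to it for exponential service.

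## V. Conclusion

For independent Poisson sensors with identical blocking channels and finite ZW average AoI, the even split is optimal at every budget exactly when $C_n\ge0$. This confirms the allocation used in [6] and places its exponential model on the boundary. The variance that guarantees optimality is asymptotically $1/\sqrt n$. For each fixed $n$, the worst-case loss of the best common rate has order $\kappa^{\alpha_n}$.

The exact variance threshold for a given $n$ is not determined here. For two sensors we have shown only that $1/2\le s_2\le1/\sqrt2$, and we conjecture that the upper value is correct.
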